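# Delay-Based and Queue-Length-Based Greedy Scheduling Are Incomparable in Multihop Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy maximal scheduling is a low-complexity substitute for back-pressure scheduling. Ji, Joo and Shroff proposed a delay-based version (D-GMS) for multihop traffic on fixed routes, and asserted that its throughput region contains that of the queue-length-based version (Q-GMS). We show that this fails by an arbitrarily large factor. For every $\epsilon>0$, we construct a network in their general interference model, and a traffic direction, such that Q-GMS is stable at every load in $[\epsilon,1)$ while queues under D-GMS grow linearly, with positive probability, from a suitable initial state. This holds for all finite-state Markov-modulated arrivals and all tie-breaking rules. For independent Poisson arrivals, the initial state can be the empty network. When only positive weights are scheduled, a second network reverses the roles of the two schemes at loads in $[\epsilon,1-\epsilon]$. We also give networks of $2n$ two-hop flows on which Q-GMS is throughput-optimal, whereas the efficiency ratio of D-GMS, taken over arrival processes that include periodic ones and over all initial states, is $\Theta(1/n)$.

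## I. Introduction

The back-pressure algorithm of [2] stabilizes a multihop wireless network whenever the load is strictly feasible, but it can starve the last packets of a flow. Ji, Joo and Shroff [1] replaced queue lengths by a delay metric and proved that the resulting algorithm remains throughput-optimal on fixed routes. Since both algorithms solve a MaxWeight problem in every slot, they also introduced a greedy version, D-GMS, and compared it with its queue-length-based counterpart, Q-GMS. They state, with the proof omitted, that the throughput region of D-GMS contains that of Q-GMS [1, Proposition 7]. They report a simulation in which D-GMS does slightly better, and leave its performance limits open.

Greedy scheduling is best understood for single-hop traffic. It is throughput-optimal under *local pooling* [3], and its efficiency ratio equals the local pooling factor [4]; see [5] for refinements. For multihop traffic, the authors of [6] observed that ordinary local pooling is not sufficient and gave stronger conditions. Longest-queue-first scheduling without back-pressure is throughput-optimal on certain linear networks [7], but can be unstable in general [10]. We are not aware of a proof or a refutation of the comparison in [1].

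The comparison is plausible because, in the fluid limit, the delay metric is the queue length divided by the arrival rate of the flow. A MaxWeight scheduler retains its throughput under such a rescaling. *A greedy scheduler need not, since the rescaling changes which flows can remain starved while others build up.* Our contributions are as follows.

- We prove that the two throughput regions are incomparable, by an arbitrarily large factor in each direction (Proposition 2). The result does not depend on tie-breaking, and it covers all finite-state Markov-modulated arrivals. The direction that favors D-GMS assumes that only positive weights are scheduled.
- We show that, with multihop traffic, both schemes can be unstable at arbitrarily low load on an interference graph that satisfies local pooling (Lemma 3).
- We show that even throughput-optimality of Q-GMS guarantees nothing for D-GMS beyond a trivial bound (Proposition 5). This example has two-hop routes and 2-hop interference, and it uses periodic arrivals.

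Instability through growing cycles goes back to examples such as [8]. Feeding a slow stage from many parallel queues is an idea from [9], [10], and long chains of stages give instability of FIFO at low load in [11], [12]. These works concern policies without back-pressure. Our construction uses their ideas, but it must also prevent back-pressure from spreading a waiting backlog along its whole route.

Section II describes the model, and Section III the fluid limits. Section IV proves incomparability, Section V treats two-hop routes, and Section VI concludes.

## II. System Model

We use the slotted model of [1]. Flow $s$ has a fixed route of $H(s)$ hops, and the link-flow-pair $(s,k)$ is its $k$-th hop. Interference is an arbitrary symmetric relation on pairs. In each slot the scheduler selects non-interfering pairs, and each selected pair with a nonempty queue transmits its oldest packet.

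Let $F_s(t)$ count the arrivals of flow $s$ by time $t$, let $\hat F_{s,k}(t)$ count the packets that have crossed hop $k$, and let $Q_{s,k}(t)$ be the queue length at that hop. Let $U_{s,k}(t)$ be the arrival time of the oldest packet of $s$ that has not crossed hop $k$, or $t$ if there is none. Set $U_{s,0}=t$, $U_{s,H(s)+1}=U_{s,H(s)}$ and $Q_{s,H(s)+1}=0$. The weights of [1] are

$$
x_{s,k}=Q_{s,k}-Q_{s,k+1}\quad\text{(Q-GMS)},\qquad x_{s,k}=U_{s,k-1}-2U_{s,k}+U_{s,k+1}\quad\text{(D-GMS)}.
$$

Both schemes examine pairs in decreasing order of weight, and select a pair unless it interferes with one already selected. Ties are broken by any, possibly randomized, function of the state. Under the *positive rule*, which is customary for back-pressure, only pairs of positive weight are examined. Under the *full rule*, which is Algorithm 1 of [1] as printed, all pairs are examined. Under either rule:

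**(G)** A pair of positive weight has a nonempty queue. It is either selected or interferes with a selected pair of at least the same weight.

Arrivals are *admissible* if they are modulated by a finite irreducible Markov chain and have finite positive rates $\lambda_s$. This includes independent Poisson arrivals and periodic arrivals. The optimal throughput region $\Lambda^*$ consists of the rate vectors for which some mixture of schedules serves every $(s,k)$ at rate at least $\lambda_s$.

The state consists of the ages of the packets in each queue and the modulating state. Its norm is the number of packets plus the sum of the head-of-line ages. The network is *stable* if the return time to some finite set of states has finite mean from every initial state. It is *unstable* if, from some initial state, $\liminf_t\|Q(t)\|/t>0$ with positive probability. The *efficiency ratio* of a scheme is the supremum of those $\gamma$ for which it is stable under all admissible arrivals with rates in $\gamma\Lambda^*$.

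## III. Fluid Limits

Call two pairs *twins* if they interfere with the same other pairs. A *fluid solution* is a Lipschitz function $q(t)\ge0$ together with, for almost every $t$, a probability distribution on feasible sets $\Sigma$ of transmitting pairs. Writing $\pi_{s,k}$ for the probability that $(s,k)\in\Sigma$, and $\pi_{s,0}=\lambda_s$, we require

$$
\dot q_{s,k}=\pi_{s,k-1}-\pi_{s,k}.
$$

The fluid weights are $x_{s,k}=q_{s,k}-q_{s,k+1}$ for Q-GMS, and the same quantity divided by $\lambda_s$ for D-GMS. Every $\Sigma$ of positive probability must satisfy two conditions.

**(G1)** Each pair of positive weight lies in $\Sigma$ or interferes with a member of $\Sigma$ of at least the same weight.

**(G2)** Under the positive rule, members of $\Sigma$ have nonnegative weight. Under the full rule, $\Sigma$ contains every nonempty, non-interfering twin of each of its members.

Condition (G1) has the following consequence.

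**(G3)** Let $e\in\Sigma$, and let $e'$ be a twin of $e$ with positive weight. If they do not interfere, then $e'\in\Sigma$. If they interfere, then $x_e\ge x_{e'}$.

We take derivatives only at times when all functions involved are differentiable. At such times, a maximum has the same derivative as each of its maximizers.

**Lemma 1.** *Suppose that, for some $T$, every fluid solution with $\|q(0)\|\le1$ vanishes on $[T,\infty)$. Then the network is stable.*

*Proof.* We use the following criterion [13, Theorem 4], [1, Lemma 1]. The chain $X$ is stable if, for some integer $T'$,
$$\limsup_{z\to\infty}\mathbf E\|X(zT')\|/z<1$$
along every sequence of initial states of norm $z$.

By the strong law of large numbers,
$$U_{s,k}(t)=(\hat F_{s,k}(t)-F_s(0))/\lambda_s+o(t)+O(z).$$
The term $O(z)$ is absent once the initial packets have left. On any time scale on which these errors vanish, every limit of the scaled queue lengths is a fluid solution. Indeed, limits exist by the Arzelà–Ascoli theorem, and a set that violates (G1) or (G2) at time $t$ cannot be used near $t$ before the limit.

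There is a $T_1$ such that the initial packets leave by time $T_1z$ whenever $z\ge T_1$ and the cumulative arrivals stay within $z$ of their means on $[0,T_1z]$. Otherwise, take counterexamples with $T_1\to\infty$ and scale by $T_1z$. This yields a fluid solution with $q(0)=0$ and $q(1)\ne0$, which contradicts the hypothesis after rescaling.

On the scale $z$, the limits are therefore fluid solutions from time $T_1$ on, with bounded norm at $T_1$. They vanish by a fixed time $T'$. Hence queue lengths and ages at time $zT'$ are $o(z)$ in probability. They are also $o(z)$ in mean, because the scaled arrivals are uniformly integrable. ∎

## IV. Incomparability of the Throughput Regions

**Proposition 2.** *For every $\epsilon\in(0,1/2)$ there are networks $\mathcal N_a,\mathcal N_b$, and rate vectors $\vec\lambda_a,\vec\lambda_b$ on the boundaries of their optimal throughput regions, such that the following hold for all admissible arrivals and all tie-breaking rules.*

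*(a) In $\mathcal N_a$ with rates $\varphi\vec\lambda_a$, $\epsilon\le\varphi<1$, and under either rule, Q-GMS is stable and D-GMS is unstable. For independent Poisson arrivals, D-GMS is unstable from the empty network.*

*(b) In $\mathcal N_b$ with rates $\varphi\vec\lambda_b$, $\epsilon\le\varphi\le1-\epsilon$, and under the positive rule, D-GMS is stable and Q-GMS is unstable.*

*In both networks, consecutive hops interfere, and route lengths are bounded by an absolute constant.*

### A. Network Description

Let $H=200$, let $\alpha$ be a sufficiently small absolute constant, and let $h=\lceil1/\alpha\rceil$. Choose integers $n$ and $K$ with

$$
\Big(1+\frac{\epsilon}{40Hh}\Big)^{n-3}\ge\frac1\alpha,\qquad K\ge\max\{h^3,\ nH^3,\ nh,\ 4n^2/\epsilon\}. \tag{1}
$$

At load $\varphi$, put $\rho=\varphi/(40Hh)$ and $\lambda=\rho/K$.

**The core.** There are $n$ *modules*, indexed modulo $n$. Module $j$ consists of two *bundles*: a *guard* $\mathcal G_j$ of $3K$ flows and a *timer* $\mathcal T_j$ of $2K$ flows. Each flow has rate $\lambda$ and $H$ hops. Hop $H$ is its *exit hop*, and the others are *inner hops*. For $k<H$, the $k$-th hops of the flows of one bundle form a *class*. We say that $\mathcal G_j$ *admits* modules $j-1,j,j+1$, and that $\mathcal T_j$ admits modules $j-1,j$. Interference is as follows.

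- Two inner hops interfere exactly when they lie in different classes.
- Two exit hops interfere exactly when they lie in the same bundle.
- The exit hops of a bundle interfere with the inner hops of every module that the bundle does not admit, and with hop $H-1$ of every flow of the bundle itself. They interfere with no other inner hops.

Thus the members of a class are non-interfering twins, and the exit hops of a bundle are interfering twins. Each network consists of the core and a *sweeper*.

**The sweeper of $\mathcal N_a$** is one flow of rate $\lambda_f=\varphi/h$ with $h$ hops. Its hops interfere with each other and with all core pairs, with three exceptions:

- hop $h-2$ does not interfere with inner hops;
- hop $h-1$ does not interfere with exit hops;
- hop $h$ does not interfere with the inner hops of module 0.

**The sweeper of $\mathcal N_b$** consists of $N=\lceil80HhK/\alpha\rceil$ single-hop flows of equal rates and total rate $\psi=\varphi-3\rho$. They interfere with each other and with all exit hops, but not with inner hops.

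In each network, $\varphi=1$ is the boundary of $\Lambda^*$. A clique of total rate $\varphi$ is formed by the sweeper in $\mathcal N_a$, and by the sweeper and the exit hops of one guard in $\mathcal N_b$. Conversely, all classes can be served in a fraction
$$\kappa:=2nHλ\le\rho$$
of the time, and all exit hops in a fraction $3\rho$. Both fit alongside hops $h-2$ and $h-1$ in $\mathcal N_a$. In $\mathcal N_b$, the classes fit alongside the sweeper.

### B. Instability

**Lemma 3.** *Let $\epsilon\le\varphi\le1$. Under either rule, D-GMS is unstable in $\mathcal N_a$, Q-GMS is unstable in $\mathcal N_b$, and both are unstable in the core alone. For independent Poisson arrivals, D-GMS is unstable in $\mathcal N_a$ from the empty network.*

The proof is in the Appendix. Informally, the exit hops of all modules could work in parallel, but the scheduler makes them take turns. At time $t$, one module holds a large backlog at its exit hops, with weight of order $t/H$ in units of time. A waiting flow has weights of order $t/H^2$ before its backlog reaches the end of its route, so its exit queue receives nothing.

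When the timer of the active module runs out, the guard still blocks all modules except its neighbors. The next module then moves its backlog forward quickly, because each class is served in parallel, and it takes over. Each turn lasts about $2\rho t$ slots, so the backlog grows over a tour of the ring.

The sweeper would end this cycle if it were served enough. In $\mathcal N_a$, its long route keeps its delay weights small. In $\mathcal N_b$, its small rates keep its queue weights small.

*Remark.* The load of the core alone is at most $4\rho<\varphi$, and its interference graph satisfies local pooling. It suffices to find, in each induced subgraph, a clique that meets every maximal independent set [3]. Take the exit hops of one bundle, together with one member of each class that interferes with them. If there are no exit hops, take one member of each class.

### C. Stability

We first bound the time spent on inner hops. In a fluid solution, let $\bar p(t)$ be the largest total backlog of a core flow. Let $\ell(t)$ be the probability that $\Sigma$ contains an inner hop of positive weight.

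**Lemma 4.** *For either scheme and either rule, there is a Lipschitz function $E$ of the core queues such that $0\le E\le2nH^3\bar p$ and $\dot E\le\kappa-\ell$.*

*Proof.* Fix a bundle. Let $\beta_k=\max_s\pi_{s,k}$ over its flows, so that $\beta_0=\lambda$, and put $\beta_{H+1}=\beta_H$.

Under the positive rule, let $m_k=\max_s(q_{s,k}-q_{s,k+1})$. Some flow attains both $m_k$ and $\beta_k$. This is trivial if $\beta_k=0$. Otherwise it follows from (G3) if $m_k>0$, and from (G2) if $m_k\le0$. Hence
$$\dot m_k\le\beta_{k-1}-2\beta_k+\beta_{k+1}.$$
Define $E_k=\sum_{l=1}^H\min(k,l)\,m_l$. Summation by parts gives $\dot E_k\le\lambda-\beta_k$, and $E_k\ge\sum_{l\le k}q_{s,l}\ge0$.

Under the full rule, let $\mu_k=\max_sq_{s,k}$ for $k<H$. By (G2), some flow attains both $\mu_k$ and $\beta_k$, so $\dot\mu_k\le\beta_{k-1}-\beta_k$. Then $E_k=\sum_{l\le k}\mu_l$ satisfies $\dot E_k\le\lambda-\beta_k$.

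In both cases $E_k\le H^2\bar p$. Let $E$ be the sum of the $E_k$ over all classes. By (G3), a pair of positive weight belongs to every $\Sigma$ that meets its class. So $\ell$ is at most the sum of the $\beta_k$ over all classes. ∎

*Proof of Proposition 2(a).* By Lemmas 1 and 3, it remains to show that the fluid solutions of Q-GMS drain. Let $p_k$ be the sweeper fluid in its first $k$ queues, and let $P=\sum_{k=1}^hp_k$. Some sweeper weight is at least $P/h^3$, and all core weights are at most $\bar p$. By (G1),

$$
P>h^3\bar p\quad\Longrightarrow\quad\dot P=\varphi-1. \tag{2}
$$

Put $Z=\max\{2\bar p(0),\,P(0)/h^3\}$ and $\tau=Z/(4H\lambda)$. On $[0,\tau]$ we have $\bar p\le3Z/4$, so (2) gives

$$
P(t)\le\max\{3h^3Z/4,\ h^3Z-(1-\varphi)t\}. \tag{3}
$$

Therefore, in each half of $[0,\tau]$, every sweeper hop transmits at least
$$\lambda_f\tau/2-h^3Z=(5K-h^3)Z\ge4KZ.$$

By Lemma 4, $\int_0^\tau\ell\le nH^3Z+nZ/2<4KZ$. So at some time $t'$ in the first half, a set $\Sigma$ of positive probability contains sweeper hop $h-2$ and no inner hop of positive weight. By (G1), no inner hop has positive weight at $t'$. Each core flow then holds at least a fraction $1/H$ of its backlog in its exit queue.

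A set containing sweeper hop $h-1$ serves every bundle that has a nonempty exit queue. At most $9KZ/4$ units of fluid are present in, or arrive to, a bundle during $[0,\tau]$. Hence the exit queues of each bundle are simultaneously empty at some time in the second half. It follows that

$$
2\bar p(\tau)\le(1-1/H)Z+2\lambda\tau=\big(1-1/(2H)\big)Z .
$$

Together with (3), this shows that $\max\{2\bar p,P/h^3\}$ shrinks by a fixed factor in a time proportional to its value. Iterating, the solution vanishes from a time proportional to $Z$ onward. ∎

*Proof of Proposition 2(b).* We show that the fluid solutions of D-GMS drain. Let $w$ and $\bar w$ be the largest and the average sweeper weight, and let $\sigma$ be the total service rate of the sweeper. Then $\dot{\bar w}=1-\sigma/\psi$. By (G3), only sweeper pairs of weight $w$ are served. When $w>\bar w$, at most $N-1$ of them share this service equally, so

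$$
\frac{d}{dt}(w-\bar w)\le-\frac{\sigma}{N\psi}. \tag{4}
$$

When $w=\bar w$, this derivative is zero.

For a core flow $s$, let $\tilde W_s=\sum_kk\,x_{s,k}^+$. The sum $\sum_kk\,x_{s,k}$ is the backlog of $s$ divided by $\lambda$. Negative weights do not decrease, by (G2). Thus $\frac{d}{dt}\tilde W_s\le1-\pi_{s,H}/\lambda$. Also $\tilde W_s\ge Hx_{s,H}$, with equality if no inner hop of $s$ has positive weight.

Define
$$R=\lambda\sum_s(\tilde W_s-H\bar w)^+,\qquad J=\{s:\tilde W_s\ge H\bar w\}.$$
There are $5nK$ core flows, and $5H\rho\le\psi$. Therefore

$$
\dot R\le n\sigma-\sum_{s\in J}\pi_{s,H}. \tag{5}
$$

Let $D$ be the total sweeper fluid plus the largest total fluid of a bundle, so that $\dot D\le\varphi$. We use the Lyapunov function

$$
V=R+(n+1)E+D/2+nN\psi\,(w-\bar w).
$$

By (1), $(n+1)\kappa<\epsilon/2$. Suppose $q\neq0$.

*Case 1: some inner hop has positive weight.* By (G1), a set $\Sigma$ with no inner hop of positive weight contains an exit hop, and hence no sweeper pair. Thus $\sigma\le\ell$. By (G1) again, such a set contains an exit hop of weight at least $w$, whose flow lies in $J$. So (5) gives $\dot R\le(n+1)\ell-1$. By Lemma 4,
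$$\dot V\le(n+1)\kappa-1/2<0.$$

*Case 2: no inner hop has positive weight.* Every nonempty core flow now has a nonempty exit queue. If the core is nonempty, each $\Sigma$ serves either the sweeper or every nonempty bundle. If it is empty, then $\sigma=1$. In both cases $\dot D\le\varphi-1\le-\epsilon$.

The first and last terms of $V$ have nonpositive total derivative. For $w>\bar w$, this follows from (4) and (5). For $w=\bar w$ and $R=0$, both derivatives vanish. For $w=\bar w$ and $R>0$, some exit hop has weight above $w$, so $\sigma=0$ by (G1) and $\dot R\le0$. Hence
$$\dot V\le(n+1)\kappa-\epsilon/2<0.$$

Since $V$ is bounded above and below by positive multiples of $\|q\|$, Lemmas 1 and 3 complete the proof. ∎

## V. Efficiency Ratios with Two-Hop Routes

Proposition 2 concerns one traffic direction in each network. One might still hope that D-GMS is efficient whenever Q-GMS is throughput-optimal. For single-hop traffic this is reasonable, because the local pooling argument of [3], [4] is unaffected by rescaling the weights. We show that it fails with two hops.

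Consider two-hop flows $a_i,b_i$, $0\le i<n$. First hops do not interfere with each other, and neither do second hops. Every first hop interferes with every second hop, except that $(a_i,1)$ and $(b_i,2)$ do not interfere. Then $\Lambda^*=\{\vec\lambda:\lambda_s\le1/2\text{ for all }s\}$.

This network arises under the 2-hop interference model. Give each flow its own three-node path. For $s\ne s'$, join the source of $s$ to the destination of $s'$ whenever $(s,1)$ and $(s',2)$ interfere.

**Proposition 5.** *Let $n\ge30$ be even. On this network, under either rule and any tie-breaking, the efficiency ratio of Q-GMS is $1$, and that of D-GMS lies between $1/(2n)$ and $28/n$.*

*Proof.* **Q-GMS.** Let $s^*$ be a flow of the largest rate $\lambda^*<1/2$. In a nonzero fluid state, let $m_k=\max_sx_{s,k}$, and let $S_k$ be the set of maximizing flows.

Call $\Sigma$ *type 1* if it contains the first hops of all flows of $S_1$. Otherwise, call it *type 2* if it contains the second hops of all flows of $S_2$. Let $\beta_1,\beta_2$ be the probabilities of these types.

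Every $\Sigma$ contains a pair of weight $\max(m_1,m_2)>0$. By (G1), a set of neither type contains both a first and a second hop of that weight. It therefore equals $\{(a_i,1),(b_i,2)\}$ with $a_i\in S_1$ and $b_i\in S_2$. Let $\gamma$ be the largest probability of such a set, so that $\beta_1+\beta_2+n\gamma\ge1$.

Differentiate $m_1$ along $a_i$ and $m_2$ along $b_i$, where $i$ attains $\gamma$. If $\gamma=0$, use any maximizers. We obtain

$$
\dot m_1\le\lambda^*-2\beta_1+\beta_2-2\gamma,\qquad \dot m_2\le\beta_1-\beta_2-\gamma .
$$

If $s^*$ is some $a_i$, its second hop occurs only in sets of type 2. In that case put $\Psi=m_1+2m_2-q_{s^*,1}-q_{s^*,2}$. If $s^*$ is some $b_i$, its first hop occurs only in sets of type 1. In that case put $\Psi=m_1+m_2-q_{s^*,1}$. Either way, $\Psi\ge0$ and $\dot\Psi\le-3\gamma$.

The function $V=2m_1+3m_2+n\Psi$ is at least $2q_{s,1}+q_{s,2}$ for every $s$, and

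$$
\dot V\le2\lambda^*-\beta_1-\beta_2-3n\gamma\le2\lambda^*-1<0 .
$$

Lemma 1 gives stability.

**D-GMS, lower bound.** In a nonzero fluid state, every $\Sigma$ is nonempty. So the number of outstanding transmissions drains whenever $2\sum_s\lambda_s<1$. This holds at all loads below $1/(2n)$.

**D-GMS, upper bound.** Write $n=2p$, and choose an integer $d$ with $0.3(n+3)<d<(n+3)/3$. Put
$$r=n+3-2d,\qquad g=pr,\qquad \Delta=p(n+3).$$
Then $pd<g$ and $0<\Delta-5g/2<g$.

We describe a periodic schedule and then verify that D-GMS follows it. Frame $e$ occupies the slots in $[e\Delta,(e+1)\Delta)$. It begins with $n$ *common* slots, in which all first hops transmit. It continues with $p$ *blocks*, each consisting of one common slot and $n$ *cross* slots. Number the common slots consecutively, starting from 0 in frame 0. In the cross slots after common slot $\nu$, only $(a_i,1)$ and $(b_i,2)$ transmit, where $i\equiv\nu\pmod n$. Each $i$ receives one block in every two frames.

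Flow $b_i$ receives $n$ packets at each multiple of $g$. Flow $a_i$ receives a batch at each multiple of $d$. The batch at time $md$ has as many packets as $(a_i,1)$ is to transmit after the $m$-th block-opening slot, up to and including the next one. Blocks are counted from 1 in frame 0, and the schedule is extended periodically to negative frames. The rates are $2/r$ for $b_i$ and $4/d$ for $a_i$. Both are below $14/n$.

Start at a large even frame $e_0$, in the following state.

- The first queue of $a_i$ begins at the position prescribed by the schedule, and $U_{a_i,2}=0$.
- The first queue of $b_i$ begins with the last $i+1$ packets of the batch of time $3e_0g/2$.
- The second queue of $b_i$ begins with the whole batch of time $(e_0/2+1)g$.

While the schedule is followed, the weights in frame $e$ are as follows.

1. The weight $x_{b_i,2}$ starts at $(e-1)g$ and rises to $eg$ during the opening $n$ slots. It equals $(e+1)g$ in the cross slots of $i$, and $eg$ in the rest of the frame.
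2. All $x_{a_i,1}$ equal $t-2dm$, where $m$ counts the block-opening slots before $t$. The excess over $eg$ runs through $0,\dots,n-1$ in the opening slots. In block $l\in\{0,\dots,p-1\}$, it is $n+l(r-2)$ in the common slot, and it runs from $(l+1)(r-2)$ to $(l+1)(r-2)+n-1\le g-1$ in the cross slots.
3. We have $x_{a_i,2}=epd+O(1)$ and $x_{b_i,1}=e(\Delta-5g/2)+O(1)$, where the constants depend only on $n$. For large $e$, both lie strictly between $0$ and $(e-1)g$.

In a common slot, the pairs $(a_i,1)$ have strictly the largest weight. They are selected and block all second hops, and then the pairs $(b_i,1)$ are selected. In a cross slot, $(b_i,2)$ has strictly the largest weight, and the first hops of the $a$-flows come next. Only $(a_i,1)$ can be added, and it blocks all remaining second hops.

So D-GMS follows the schedule forever, and no packet of any $a_i$ is delivered. ∎

## VI. Conclusion

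In this paper, we showed that neither of D-GMS and Q-GMS guarantees a constant fraction of the throughput of the other. The equivalence of delays and queue lengths that underlies delay-based back-pressure does not survive greedy approximation. The networks of Proposition 2 are large and use general interference sets, and we proved divergence from the empty network only in part (a), for Poisson arrivals. We do not know whether some network makes Q-GMS throughput-optimal while D-GMS has a small efficiency ratio under independent Poisson arrivals.

## Appendix: Proof of Lemma 3

Constants in $O(\cdot)$ depend only on $H$. Under Q-GMS we divide all weights by $\lambda$, which does not change the schedule. For the core alone, ignore all statements about the sweeper.

### A. Starting State and Synchronization

Start the clock at a large time $T_0$. Regard each flow $s$ as having received one packet at each time $\lceil i/\lambda_s\rceil\le T_0$, $i\ge1$. A *starting state* has the following form.

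- All these packets of module $-1$ have left.
- Those of module 0 are all in the network, placed identically for the flows of each bundle, with at least a fraction $1/(2H)$ in the exit queues.
- All other packets are at their sources.

Let $\delta=\alpha/(50H^2)$, and take $T_0\ge\max_s1/(\delta\lambda_s)$. By the strong law, with probability tending to one as $T_0\to\infty$,

$$
|F_s(\tau)/\lambda_s-\tau|\le\delta\max(\tau,T_0)\quad\text{for all }s\text{ and all }\tau\ge0. \tag{6}
$$

Fix such a sample path. We will show that $\|Q(t)\|\ge\rho t/2$ for all $t\ge T_0$.

Put $v_{s,k}=\hat F_{s,k}/\lambda_s$, $v_{s,0}=t$, $v_{s,H(s)+1}=v_{s,H(s)}$, and
$$y_{s,k}=v_{s,k-1}-2v_{s,k}+v_{s,k+1}.$$
By (6), $|U_{s,k}-v_{s,k}|\le2\delta t$. Hence $|x_{s,k}-y_{s,k}|\le8\delta t$ for every core flow under either scheme, and for the sweeper of $\mathcal N_a$ under D-GMS. In $\mathcal N_b$, the choice of $N$ makes every sweeper weight at most $\alpha t$.

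**Lemma 6.** *For flows $s,s'$ of one bundle, $v_{s,k}-v_{s',k}\le\omega_k\delta t$, where $\omega_k=10k(2H+1-k)$.*

*Proof.* Let $d_k=v_{s,k}-v_{s',k}$, which is zero at $T_0$. Suppose the bounds hold at time $t$. A violation at $t+1$ requires that $(s,k)$ transmit, that $(s',k)$ not transmit, and that $d_k>(\omega_k-1)\delta t$.

Since $2\omega_k-\omega_{k-1}-\omega_{k+1}=20$, we then have $y_{s',k}-y_{s,k}>18\delta t$, and so $x_{s',k}>x_{s,k}$. Since $\omega_k-\omega_{k-1}\ge20$, we also have $Q_{s',k}>Q_{s,k}$, using (6) when $k=1$. Thus $(s',k)$ is a nonempty twin of $(s,k)$ that is examined earlier.

If $k<H$, the selection of $(s,k)$ implies that of $(s',k)$. If $k=H$, then $(s,k)$ is blocked, either by $(s',k)$ or by the pair that blocks $(s',k)$. Both cases are contradictions. ∎

Choose a representative flow in each bundle $B$, and write $v_{B,k},y_{B,k}$ for its variables. For every $s\in B$,

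$$
|v_{s,k}-v_{B,k}|\le\alpha t,\qquad|x_{s,k}-y_{B,k}|\le\alpha t. \tag{7}
$$

Let $L_B$ be the number of packets of $B$ in the network, $Y_B$ the number in its exit queues, and $\rho_B\in\{2\rho,3\rho\}$ its total rate. Up to errors of $2\alpha\rho_Bt$,
$$L_B=\rho_B(t-v_{B,H}),\qquad Y_B=\rho_By_{B,H}.$$
Call $B$ *loaded* if $y_{B,H}>3\alpha t$.

### B. Closed Bundles and Quiet Slots

Let $c=1/(60H)$. A bundle is *closed from $r$ to $t$* if:

- at time $r$ it is not loaded, and $v_{B,1}-v_{B,H-1}\le cr/2$;
- in each slot $\tau\in[r,t)$, its representative transmits on a hop $k<H$ only when $y_{B,k}\ge c\tau$.

We apply the same definition to the sweeper of $\mathcal N_a$, omitting the condition of not being loaded.

**Lemma 7.** *If $B$ is closed from $r$ to $t$, then $v_{B,H-1}$ is constant on $[r,t]$. In particular, a closed bundle stays unloaded, and a closed sweeper has no packets beyond queue $H-1$ if it had none at $r$.*

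*Proof.* Put $z=v_{B,H-1}(r)+cr/2$. Let $\zeta_k=(1-k/(H-2))^2$ for $0\le k\le H-2$, and $\zeta_{H-1}=0$. We show by induction on $\tau$ that $v_{B,H-1}$ is unchanged and that $v_{B,k}(\tau)\le z+\zeta_k\tau$ for all $k<H$. This holds at $r$.

Under the hypothesis, $y_{B,H-1}\le v_{B,H-2}-v_{B,H-1}\le cr/2$, so hop $H-1$ does not transmit. For $1\le k\le H-2$, one transmission can violate the bound only if $v_{B,k}>z+(\zeta_k-\alpha)\tau$. But then

$$
y_{B,k}<\big(2/(H-2)^2+2\alpha\big)\tau<c\tau,
$$

since $H=200$. So hop $k$ does not transmit. Finally, $y_{B,H}=v_{B,H-1}-v_{B,H}$ cannot increase. ∎

A slot $t$ is *quiet* if every selected pair of weight above $2\alpha t$ is an exit hop. A quiet slot is *clear for module $i$* if every loaded bundle admits $i$. We need four facts.

**(F1)** *In a quiet slot, every loaded bundle delivers a packet.*

Its exit hops have weight above $2\alpha t$, so this follows from (G).

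**(F2)** *In a slot clear for $i$, each bundle $B$ of module $i$ satisfies $L_B\le2HY_B+O(\alpha\rho t)$. If $B$ is not loaded, then $L_B\le10H^2\alpha\rho t$.*

An inner hop of $B$ with weight above $4\alpha t$ must be blocked by an exit hop of at least that weight, whose bundle is loaded. So it is hop $H-1$, and it is blocked by $B$ itself. Thus $y_{B,k}\le5\alpha t$ for $k\le H-2$, and $y_{B,H-1}\le y_{B,H}+5\alpha t$. Both claims follow from
$$t-v_{B,H}=\sum_kk\,y_{B,k}\le2Hy_{B,H}+3H^2\alpha t.$$

**(F3)** *Up to time $2T$, at most $O(\alpha\rho T)$ slots $t$ select an inner hop of weight above $2\alpha t$.*

In such a slot, the representative's twin hop has positive weight by (7), so it transmits. This happens at most $3\lambda T$ times per class, and $6nH\lambda T=O(\alpha\rho T)$ by (1).

**(F4)** *Suppose that the exit hops of a bundle $B$ have weight at least $t/(50H)$. Suppose also, in $\mathcal N_a$, that the sweeper has no packets beyond queue $H-1$. Then the transmission condition for closure holds in slot $t$ for every module that $B$ does not admit, and for the sweeper of $\mathcal N_a$.*

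If an inner hop of such a module transmits, no exit hop of $B$ is selected. By (G), some selected pair of weight at least $t/(50H)$ interferes with them. This is not a sweeper pair, because those compatible with inner hops have weight at most $\alpha t$. It is therefore an inner hop of the transmitting class, and (7) gives $y\ge ct$ for that class. A sweeper hop $k<H$ of $\mathcal N_a$ interferes with everything, so it transmits only if its own weight is at least $t/(50H)$.

### C. The Induction

We construct times $T_0=t_0<t_1<\cdots$ with $t_{j+1}\ge(1+\rho)t_j$. At $T=t_j$, with $u=\rho T$, the following will hold.

- **(I1)** Both bundles of module $j$ have $Y_B\ge u/(2H)$. Moreover, $L_{\mathcal T_j}\ge1.8u$ and $L_{\mathcal G_j}\ge2.8u$.
- **(I2)** $L_{\mathcal G_{j-1}}\le1.4u$ and $L_{\mathcal T_{j-1}}\le10H^2\alpha u$.
- **(I3)** Every other module $i$ is closed from $t_{i+2}$, with $i$ the most recent index of that module. If the module has not yet been active, it is closed from $T_0$. The sweeper of $\mathcal N_a$ is closed from $T_0$.

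A starting state satisfies these conditions for $j=0$, with module $-1$ counted as active.

Assume them for $j$. Let $s_j$ be the first time from $T$ on at which $L_{\mathcal T_j}\le0.1u$. Let $t_{j+1}$ be the first quiet slot from $s_j$ on in which $\mathcal T_j$, $\mathcal T_{j-1}$ and $\mathcal G_{j-1}$ are all unloaded.

Consider $t<t_{j+1}$ with $t\le(1+4H\alpha)T$. Suppose that the closures in (I3) have persisted up to $t$, except that module $j+1$ need not be closed after $s_j$. We show that they persist through slot $t$.

Each bundle receives $O(\alpha u)$ packets during $[T,t]$. By (F3), core packets move in only $O(\alpha u)$ non-quiet slots. The remaining non-quiet slots serve one of the first $H-1$ sweeper hops of $\mathcal N_a$, and there are at most $3H\alpha T$ of them.

*Step 1: the timer.* By Lemma 7, only modules $j-1,j,j+1$ can contain loaded bundles, and module $j+1$ only after $s_j$. Of these bundles, only $\mathcal T_{j-1}$ fails to admit $j$. By (I2) and (F1), it is loaded in $O(\alpha u)$ quiet slots. So core packets move in only $O(\alpha u)$ slots that are not clear for $j$.

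Apply (F2) at the last clear slot, or (I1) if there is none. For both bundles of module $j$ we obtain

$$
Y_B(t)\ge\frac1{2H}\min\Big\{u,\ \min_{T\le\tau\le t}L_B(\tau)\Big\}-O(\alpha u). \tag{8}
$$

For $t<s_j$, this gives $y_{\mathcal T_j,H}\ge T/(40H)-O(\alpha T)$. The timer is therefore loaded, and its exit weights exceed $t/(50H)$. By (F4), the closures persist through slot $t$.

At time $T$, the timer holds between $1.8u$ and $2u+O(\alpha u)$ packets. By (F1), at most $1.9u+O(\alpha u)$ quiet slots precede $s_j$. If $s_j\le t$, at least $1.7u-O(\alpha u)$ do.

*Step 2: the previous module.* Suppose $s_j\le t$. By (I2) and (F1), $\mathcal G_{j-1}$ is loaded in at most $1.4u+O(\alpha u)$ quiet slots. So it is unloaded in some quiet slot before $s_j$. That slot is clear for $j-1$. By (F2), module $j-1$ holds $O(\alpha u)$ packets from then on.

Every quiet slot in $[s_j,t]$ delivers a packet of $\mathcal T_j$ or of module $j-1$. Hence there are at most $0.1u+O(\alpha u)$ such slots.

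*Step 3: the guard.* At most $2u+O(\alpha u)$ slots in $[T,t]$ move core packets. So $L_{\mathcal G_j}\ge0.7u$ throughout. By (8), the guard is loaded throughout, and its exit weights exceed $t/(50H)$. For $t\ge s_j$, fact (F4) shows that the required closures persist through slot $t$.

The total number of slots counted is at most $2u+O(\alpha u)+3H\alpha T<4H\alpha T$. Hence $t_{j+1}$ exists and is less than $(1+4H\alpha)T$. Also $t_{j+1}\ge T+u$, since the timer has delivered at least $1.7u$ packets.

*Step 4: the next stage.* Module $j+1$ was closed until $s_j$. Either it had never been active, or its closure began at $t_{j+3-n}\le\alpha T$, by (1). By Lemma 7 and (7), each of its bundles had delivered only $O(\alpha u)$ packets in total by $s_j$. By Step 2, each delivers at most $0.1u+O(\alpha u)$ more by $t_{j+1}$. So its timer and guard hold at least $1.9u-O(\alpha u)$ and $2.9u-O(\alpha u)$ packets, respectively.

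At $t_{j+1}$, only $\mathcal G_j$, $\mathcal G_{j+1}$ and $\mathcal T_{j+1}$ can be loaded. This slot is therefore clear for both $j$ and $j+1$. Since $t_{j+1}=(1+O(\alpha))T$, fact (F2) gives (I1) for $j+1$, and also the timer bound in (I2).

The guard $\mathcal G_j$ delivered a packet in every quiet slot before $s_j$. It thus holds at most $1.3u+O(\alpha u)$ packets, which completes (I2).

Finally, module $j-1$ is unloaded and holds $O(\alpha u)$ packets. Its bundles therefore have $v_{B,1}-v_{B,H-1}=O(\alpha T)\le ct_{j+1}/2$, so its closure can begin at $t_{j+1}$. This gives (I3).

The induction is complete. By Step 3, $\|Q(t)\|\ge0.7\rho t_j\ge\rho t/2$ for all $t\in[t_j,t_{j+1})$.

### D. Starting from the Empty Network

Consider D-GMS in $\mathcal N_a$ with independent Poisson arrivals. Every finite arrival pattern has positive probability, so it suffices to reach a starting state.

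Let $T_0$ sweeper packets arrive together at the empty network. From the next slot on, the first hop that this batch has not completely crossed has strictly the largest weight. The batch thus advances one hop at a time. Call time 0 the moment at which it has crossed hop $h-1$, and let nothing else arrive before then.

Now let every flow outside module $-1$ receive packets at the times $\lceil i/\lambda_s\rceil\le T_0$. During the slots $0,\dots,T_0-1$, sweeper hop $h$ has weight at least $(h-1)T_0$, while all other weights are at most $T_0$. It is selected in each of these slots, and only inner hops of module 0 can transmit with it.

The flows of each bundle move identically, so at most $2H\lambda T_0$ of these slots move a core packet. Hence one of the last $2H\lambda T_0+1$ slots moves none. In that slot, (G) shows that no inner hop of module 0 has positive weight. The identity $t-v_{B,H}=\sum_kk\,y_{B,k}$, with $v_{B,H}=0$, then gives
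$$y_{B,H}\ge T_0/H-O(\alpha T_0)$$
for both of its bundles.

No exit hop transmits before $T_0$, and at $T_0$ the sweeper batch has left. The network is then in a starting state, and (6) holds from there with positive probability. ∎
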